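# CLIPRANK: Exact Rankings from Corrupted Low-Rank Preference Data, and the Price of an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ranking of $n$ model responses from pairwise preferences when the logits of the preference probabilities form a $\mu$-incoherent matrix of rank $r$, and an adversary rewrites up to $\eta n$ pairs per response. For $\eta<1/(512\mu^2r)$, Nguyen, Naresh and Tulabandhula (2024) obtain an $\epsilon$-accurate ranking from $O(\mu^4n^2\log n/(\epsilon\Delta^2))$ comparisons per pair, where $\Delta$ is the smallest logit gap. Under the same corruption budget, we recover the ranking exactly with a spectral algorithm that needs no assumption on the nonzero singular values. For bounded $\mu$, $r$ and logits, and gaps $\Delta=O(1/n)$, we determine the optimal number of comparisons per pair up to logarithmic factors. It is $(\eta^2+1/n)/\Delta^2$ if the adversary acts without seeing the honest outcomes, and $(\eta+1/n)/\Delta^2$ if it sees them first. The two quantities can differ by a factor of $\sqrt n$.

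## 1 Introduction

Large language models (LLMs) are commonly aligned by asking annotators which of two responses they prefer and then fine-tuning on the answers. The ordering of the responses decides what the model learns to imitate. A few misplaced responses can therefore matter even when the ordering is accurate on average.

***Low-rank structure as a defence:*** In the Bradley–Terry–Luce (BTL) model the matrix of preference logits has rank two, and the low-rank (LR) model of Rajkumar and Agarwal (2016) allows any small rank. Such a matrix is redundant, so manipulated entries can be repaired from the others. Nguyen et al. (2024) build their RORATRON and CURATRON algorithms on this observation.

***Limits of the existing guarantee:*** Their Theorem 1 misorders at most an $\epsilon$ fraction of the pairs, provided that each pair is compared

$$K\;\gtrsim\;\frac{\mu^4L^2n^2\log n}{\epsilon\Delta^2}\tag{1}$$

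times, where $L$ is of the order of the inverse of the smallest preference probability. An exact ranking corresponds to $\epsilon\approx n^{-2}$. They also give a polylogarithmic bound, under the hypothesis that the spectral norm of the sampling noise is at most $2\log n$ times its largest entry. For fixed $L$ that hypothesis fails with high probability as $n$ grows, because the ratio is at least of order $\sqrt{n/\log n}$.

***Framing the problem:*** We keep their model and their corruption budget, and ask three questions.

1. Can every pair be ordered correctly, in polynomial time, from far fewer comparisons than (1)?
2. How does the number of comparisons that is really needed depend on the corruption rate?
3. Does it matter whether the adversary sees the honest outcomes before it acts?

***Our Contributions:***

1. ***Problem formulation:*** We separate oblivious from adaptive adversaries. Both may know the true preferences and choose the locations and values of their corruptions freely.
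2. ***Algorithm & guarantees:*** CLIPRANK estimates every logit to a uniform accuracy (Theorem 1). It recovers the exact ranking against either adversary once $K\gtrsim L(\mu^2r+\log n)/\Delta^2+L\log(nL)$, and it needs much less when the corruption rate is small. No eigengap, condition number or signal-strength assumption is made.
3. ***Lower bounds:*** For bounded $\mu$, $r$ and $L$, our bounds are optimal up to logarithmic factors against both adversaries (Theorem 2). The cost of corruption is quadratic in the corruption rate against an oblivious adversary and linear against an adaptive one.

## 2 Related Work

**LLM Alignment with Preference Data:** Nguyen et al. (2024) show experimentally that corrupted comparisons can ruin a fine-tuned model, and that a low-rank repair restores it. Their Theorem 1 is the result we improve. Oyarhoseini et al. (2026) study the stability and manipulation of LLM leaderboards. Li et al. (2026) give ranking guarantees for a low-rank model of task-specific LLM scores, with a sample size that depends on the condition number.

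**Ranking Models:** For uncorrupted BTL data, optimal rates for exact top-$k$ recovery are known (Chen and Suh, 2015; Chen et al., 2019). The first part of our Theorem 2 is a standard bound of this kind. Agarwal et al. (2020) study identifiability and efficient estimation of BTL scores under strong contamination. Datar et al. (2022) consider Byzantine voters, and Lee et al. (2026) give entrywise bounds when an adversary influences which pairs are sampled. All of these assume one score per item. Lee and Chen (2026) estimate low-rank skew-symmetric logit matrices, including entrywise, but without corruption.

**Robust Subspace Recovery:** Our algorithm is a variant of the alternating scheme of Netrapalli et al. (2014), and Lemma 2 adapts their series expansion of eigenvectors. Their noisy guarantee treats the noise as worst-case, so it does not improve on the noise level of a single entry. Cherapanamjeri et al. (2017) bound powers of a sparse-plus-random matrix, assuming that the corruptions are independent of the randomness. Entrywise rates with both noise and outliers were obtained by Chen et al. (2021) for random outliers and by Shen and Xia (2023) under Huber contamination. Both require the smallest nonzero singular value to be large. Tran and Vu (2025) relax spectral assumptions in entrywise matrix completion without outliers. Lemma 3 uses the leave-one-out method (Abbe et al., 2020; Chen et al., 2019), modified to allow a sparse part that depends on the noise.

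Canonne et al. (2023) separate oblivious from adaptive contamination in mean testing. We know of no earlier separation of this kind for ranking or for low-rank estimation.

## 3 Problem Setting and Solution Approach

### 3.1 Notation

A preference matrix $P\in(0,1)^{n\times n}$ satisfies $P_{ij}+P_{ji}=1$. Let $\psi(x)=\log(x/(1-x))$, let $g=\psi^{-1}$, and let $M=\psi(P)$ entrywise. The matrix $M$ is skew-symmetric. We write $Q$ for the orthogonal projector onto its column space, which is also its row space.

For a matrix $A$, we use the following norms:

- $\|A\|$ is the spectral norm;
- $\|A\|_\infty$ is the largest absolute entry;
- $\|A\|_{2,\infty}$ is the largest Euclidean norm of a row;
- $\|A\|_{\rm row}$ is the largest $\ell_1$ norm of a row.

A skew-symmetric matrix satisfies $\|A\|\le\|A\|_{\rm row}$. The map $\operatorname{clip}_t$ projects each entry onto $[-t,t]$. The matrix $[A]_\tau$ keeps the terms of the singular value decomposition of $A$ with singular value at least $\tau$, and it is skew-symmetric whenever $A$ is. The letters $c$ and $C$ denote positive absolute constants.

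We call $P$ *transitive* if $P_{ij}>1/2$ and $P_{jk}>1/2$ imply $P_{ik}>1/2$. For a ranking $\pi$, let $\operatorname{dist}(\pi,P)$ be the fraction of the $\binom n2$ pairs on which $\pi$ contradicts a strict preference of $P$. Let $\rho(\Delta)$ be the fraction of pairs with $|M_{ij}|<\Delta$.

### 3.2 Characterization of the Adversary

Each pair is compared $K$ times, independently according to $P$. The adversary then picks a set $\mathcal C$ of pairs and replaces their outcomes arbitrarily. We observe the resulting win counts $W_{ij}$, with $W_{ij}+W_{ji}=K$.

**Assumption 1.** For known numbers $L\ge2$, $1\le\nu\le n$ and $d$:

1. $P_{ij}\ge1/L$ for all $i,j$.
2. $Q_{ii}\le\nu/n$ for all $i$.
3. Each response lies in at most $d$ pairs of $\mathcal C$, and $d\le n/(512\nu)$.

A $\mu$-incoherent matrix of rank $r$ satisfies the second condition with $\nu=\mu^2r$, so the third is the budget of Nguyen et al. (2024). Taking traces shows that $\operatorname{rank}M\le\nu$. We allow non-integer $d$ and assume $d\ge1/512$, which costs nothing because $\nu\le n$. We put

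$$\eta=d/n,\qquad \ell=\log(1/\eta),\qquad \sigma=\sqrt{L/K}.$$

The adversary always knows $P$ and the algorithm. We distinguish two kinds.

- An **oblivious** adversary is one for which, conditionally on $\mathcal C$ and the reports on $\mathcal C$, the outcomes of the other pairs keep their honest joint law. Examples are drawing the comparisons from $P+S$, or adding $S$ to the empirical frequencies, for a fixed sparse matrix $S$.
- An **adaptive** adversary may look at all honest outcomes before choosing $\mathcal C$ and its reports.

We set $\chi=0$ in the first case and $\chi=1$ in the second.

### 3.3 Solution Approach

We maintain an estimate $X$ and a radius $\delta$ with $\|X-M\|_\infty\le\delta$. Clipping the data around $X$ limits each corrupted entry to roughly $\delta$ plus the noise level. Discarding small singular values then gives an estimate with a smaller radius.

The difficulty is that the sparse error depends on the sampling noise. It does so through $X$ in both models, and also through the adversary in the adaptive one. A sparse error can tilt a weak singular vector toward the noise in one row, and that row is then estimated badly. We counter this by raising the singular value threshold to a geometric mean of the sizes of the noise and of the sparse error. Section 5 shows that the resulting loss is unavoidable against an adaptive adversary.

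## 4 Fully Observed and Adversarially Corrupted Setting

### 4.1 Algorithm

The algorithm calls two procedures. The first replaces the empirical logit, whose bias has order $1/K$, by a statistic with exponentially small bias. Let $H_m=\sum_{j=1}^m1/j$, with $H_0=0$.

> **Procedure 1 (Debiased logits).** Return $Y_{ij}=H_{W_{ij}}-H_{W_{ji}}$ for $i\ne j$, and $Y_{ii}=0$.

> **Procedure 2 (Copeland ranking).** Given a skew-symmetric $X$, say that $i$ beats $j$ if $X_{ij}>0$, breaking zeros by index. Sort the responses by their number of wins.

The absolute constants $C_1$, $C_2$ and $C_0$ below are fixed, in that order, in the proofs.

> **Algorithm 1 (CLIPRANK).** Input: the counts $W_{ij}$ and the parameters $L,\nu,d,\chi$.
>
> 1. Compute $Y$ by Procedure 1. Set $t=C_1\sigma\sqrt\ell$, $X=0$ and $\delta=\log L$.
> 2. Repeat $T=\lceil\log_2\sqrt{nK}\rceil$ times:
>    - Set $A=X+\operatorname{clip}_{\delta+t}(Y-X)$ and $\zeta=4d(\delta+\chi t)$.
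>    - Set
>    $$\tau=\max\Big\{C_2\Big(\sigma\sqrt{n\big(1+\tfrac{\log n}{\nu}\big)}+td\Big),\;\;8\zeta,\;\;C_2\Big(\frac{\sigma n\zeta}{\sqrt\nu}\Big)^{1/2}\Big\}.$$
>    - Update $X\leftarrow[A]_\tau$ and $\delta\leftarrow8\nu\tau/n$.
> 3. Return $\widehat M=X$ and the ranking $\widehat\pi$ that Procedure 2 computes from it.

### 4.2 Analysis

We first record the properties of Procedure 1 and then state the main result. All proofs are in Appendix A.

**Lemma 1 (Debiased logits).** Suppose that $K\ge C_0L\log(nL)$. Let $W\sim\operatorname{Bin}(K,q)$ with $1/L\le q\le1-1/L$, and put $Z=H_W-H_{K-W}-\psi(q)$. Then $t\le1$, and:

1. $\Pr(|Z|>x)\le4\exp(-x^2/(192\sigma^2))$ for $0<x\le1$;
2. $\Pr(|Z|>t)\le\eta^{20}$;
3. $|\mathbb E\operatorname{clip}_t(Z)|\le\sigma\eta$.

**Theorem 1 (Exact ranking in LR models under adversarial corruption).** Let Assumption 1 hold, let $K\ge C_0L\log(nL)$, and define

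$$\Phi=\frac{\nu(\nu+\log n)}{n}+\eta^2\nu^2(\nu+\ell)+\chi\,\nu^{3/2}\eta\sqrt\ell .$$

With probability at least $1-n^{-3}$, Algorithm 1 satisfies

$$\|\widehat M-M\|_\infty\le C\sqrt{L\Phi/K}.\tag{2}$$

On this event, the following hold for every $\Delta>0$ with $K>C^2L\Phi/\Delta^2$.

1. $\widehat M_{ij}$ has the correct sign for every pair with $|M_{ij}|\ge\Delta$.
2. $\operatorname{dist}(\widehat\pi,P)\le5\min_\pi\operatorname{dist}(\pi,P)+6\rho(\Delta)$.
3. If $P$ is transitive and $\min_{i\neq j}|M_{ij}|\ge\Delta$, then $\widehat\pi$ is the true ranking.

**Remark 1 (Comparison with the earlier bound).** Since $\eta\nu\le1/512$ and $\nu\le n$, we always have $\Phi=O(\nu+\log n)$. Hence
$$K\gtrsim L(\nu+\log n)/\Delta^2+L\log(nL)$$
suffices for exact recovery against either adversary. Using $\Delta\le\log L$, one sees that this is smaller than (1) by a factor of order at least $n/\epsilon$, and at least $n^2/\epsilon$ for bounded $\nu$. The conclusion is also stronger, since the ranking has no errors. This answers Question 1.

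**Remark 2 (Computational complexity).** Reading the outcomes takes $O(n^2K)$ operations. The rest of the algorithm consists of $O(\log(nK))$ singular value decompositions of $n\times n$ matrices. The rank need not be known.

**Remark 3 (Missing pairs).** Pairs that are missing independently of the outcomes can be filled in arbitrarily and counted as part of $\mathcal C$. They do not make the adversary adaptive.

In the BTL model, $M=\mathbf 1w^\top-w\mathbf 1^\top$ for a centred score vector $w$. Then $Q=\mathbf 1\mathbf 1^\top/n+ww^\top/\|w\|^2$, and Theorem 1 specializes as follows.

**Corollary 1 (BTL model).** Suppose that the scores are separated by at least $\Delta$, and that Assumption 1 holds with $\nu=1+n\max_iw_i^2/\|w\|^2$. If $K\ge C_0L\log(nL)$ and $K>C^2L\Phi/\Delta^2$, then Algorithm 1 returns the true ranking with probability at least $1-n^{-3}$.

## 5 Limits of Exact Ranking

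Let $\mathcal T(\nu,\Delta)$ be the class of transitive preference matrices with

$$\operatorname{rank}M\le6,\qquad \max_iQ_{ii}\le\nu/n,\qquad \Delta\le|M_{ij}|\le1\quad(i\ne j).$$

Its members satisfy the first two conditions of Assumption 1 with $L=4$. We consider $\Delta\le1/(4n)$. This is the natural range, since BTL logits bounded by one force $\Delta\le1/(n-1)$.

**Theorem 2 (Lower bounds).** There are absolute constants $\nu_0$ and $n_0$ with the following property. Let $n\ge n_0$, $\nu_0\le\nu\le n$, $0<\Delta\le1/(4n)$ and $d\le n$. In each case below, every algorithm misses the true ranking with probability at least $1/3$ for some $P\in\mathcal T(\nu,\Delta)$ and some adversary of the stated kind with budget $d$.

1. There is no corruption, and $K\le\dfrac{\log n}{n\Delta^2}$.
2. The adversary is oblivious, $d\ge6\log(10n)$, and $K\le\dfrac{\eta^2\nu^2}{25\Delta^2}$.
3. The adversary is adaptive, $d\ge6\log(10n)$, and $K\le\dfrac{\eta}{44\Delta^2\sqrt{\log n}}$.

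**Corollary 2 (Optimal number of comparisons).** Fix $\nu\ge\nu_0$. Let $n$ be large, $\Delta\le1/(4n)$ and $1\le d\le n/(512\nu)$. Let $K^*$ be the least $K$ for which some algorithm finds the true ranking with probability at least $3/4$ throughout $\mathcal T(\nu,\Delta)$. Up to factors depending only on $\nu$, the quantity $K^*\Delta^2$ lies between the following bounds.

| Adversary | Lower bound | Upper bound (Algorithm 1) |
|---|---|---|
| Oblivious | $\dfrac{\log n}{n}+\eta^2$ | $\dfrac{\log n}{n}+\eta^2\log\dfrac1\eta$ |
| Adaptive | $\dfrac{\log n}{n}+\eta^2+\dfrac{\eta}{\sqrt{\log n}}$ | $\dfrac{\log n}{n}+\eta\sqrt{\log\dfrac1\eta}$ |

This answers Questions 2 and 3. At $d=\sqrt n$, oblivious corruption changes $K^*$ by only a constant factor. Adaptive corruption multiplies it by $\sqrt n$, up to logarithmic factors.

**Remark 4 (How the adaptive attack works).** The attack swaps two responses while altering only one pair that involves either of them. The adversary reads the sampling noise in the comparisons of one target response. It then makes small changes elsewhere, so that a weak latent factor appears to be correlated with that noise. The target's honest comparisons then point to the wrong conclusion.

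## 6 Discussion

**Remaining gaps:** The bounds of Corollary 2 differ by logarithmic factors. We have not determined the optimal dependence on $\nu$. For example, the oblivious corruption terms in Theorems 1 and 2 differ by a factor of $\nu+\ell$. The adaptive lower bound uses a matrix of rank four with a weak component, and we do not claim it for the BTL model.

**Other links and sparse designs:** Only Lemma 1 ties the upper bound to the logit link. Another link would need a statistic with the same three properties. We do not treat sparse comparison graphs, and we report no experiments.

**Collecting preference data:** In the worst case, allowing an attacker to see the honest votes raises the number of comparisons needed by a polynomial factor. This is a reason to keep votes hidden until collection is complete.

## 7 Conclusions

Under the corruption budget of Nguyen et al. (2024), a transitive low-rank preference model can be ranked exactly by a few rounds of clipping and spectral thresholding. For bounded rank, incoherence and logits, the number of comparisons used is optimal up to logarithmic factors. The optimal number depends polynomially on whether the adversary sees the honest outcomes.

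## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Tail bound.** By the multiplicative Chernoff bound, except with probability $4\exp(-x^2/(192\sigma^2))$, both $W$ and $K-W$ are within a factor $1\pm x/8$ of their means. For $m\ge1$, the difference $H_m-\log m$ exceeds Euler's constant by at most $1/(2m)$. On the above event we therefore have $|Z|\le2x/7+\sigma^2$, which is at most $x$ if $x\ge2\sigma^2$. If $x<2\sigma^2$, the claimed bound exceeds one, because $\sigma\le1$. This proves part 1.

Choose $C_1\ge1$ so large that $4\eta^{C_1^2/192}\le\eta^{20}$, which is possible since $\eta\le1/512$. As $\ell\le\log(512n)$, a large $C_0$ ensures that $t\le1$. Part 2 now follows from part 1.

**Bias.** The identity $H_m=\int_0^1(1-s^m)/(1-s)\,ds$ gives the classical formula

$$\mathbb EH_W=\int_{1-q}^1\frac{1-y^K}{1-y}\,dy=\sum_{j=1}^K\frac{1-(1-q)^j}{j}.$$

Hence $\mathbb E(H_W-H_{K-W})$ is the $K$th partial sum of the series $\psi(q)=\sum_{j\ge1}(q^j-(1-q)^j)/j$. It follows that $|\mathbb EZ|\le Le^{-K/L}$. Since $|Z|\le1+\log K+\log L$, part 1 gives

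$$|\mathbb E\operatorname{clip}_tZ|\le Le^{-K/L}+\int_t^14e^{-x^2/(192\sigma^2)}dx+4(1+\log K+\log L)e^{-K/(192L)}.$$

The integral is at most $C\sigma\eta^{C_1^2/192}$, which is at most $\sigma\eta/2$ for large $C_1$. Because $K/L\ge C_0\log(nL)$, the other two terms sum to at most $\sigma/(1024n)\le\sigma\eta/2$ for large $C_0$. ∎

### A.2 Lemma 2

**Lemma 2 (Entrywise error of spectral thresholding).** Let $M$ and $E$ be skew-symmetric with $\|E\|\le\tau/4$, and put

$$\beta=\sum_{k\ge0}\tau^{-k}\|E^kQ\|_{2,\infty}.$$

Then $\|[M+E]_\tau-M\|_\infty\le2\tau\beta^2$.

*Proof.* Multiply $M$ and $E$ by $\sqrt{-1}$. This makes them Hermitian and changes none of the norms involved. Write $[M+E]_\tau=U\Lambda U^*$, where $U$ has orthonormal columns and every diagonal entry of $\Lambda$ has modulus at least $\tau$. The matrix $U$ may be empty. Set

$$V=MU\Lambda^{-1}=U-EU\Lambda^{-1}.$$

Then $QV=V$ and $\|V\|\le5/4$. Iterating $U=V+EU\Lambda^{-1}$ gives the convergent series $U=\sum_{p\ge0}E^pV\Lambda^{-p}$. Therefore

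$$U\Lambda U^*-M=\sum_{p,q\ge0}E^pQ\,G_{pq}\,QE^q,$$

where $G_{00}=V\Lambda V^*-M$, and $G_{pq}=V\Lambda^{1-p-q}V^*$ for $p+q\ge1$.

For $p+q\ge1$ we have $\|G_{pq}\|\le\frac{25}{16}\tau^{1-p-q}$. For the remaining term,

$$G_{00}=(U\Lambda U^*-M)-EUU^*-UU^*E+EU\Lambda^{-1}U^*E.$$

Since $\|U\Lambda U^*-M\|\le\tau+\|E\|$, this gives $\|G_{00}\|\le(\frac54+\frac12+\frac1{16})\tau\le2\tau$.

Each entry of the $(p,q)$ term is thus at most $2\tau^{1-p-q}\|E^pQ\|_{2,\infty}\|E^qQ\|_{2,\infty}$ in modulus. Summing over $p$ and $q$ proves the lemma. ∎

### A.3 Lemma 3

The next lemma is the main step. Its probabilistic event depends only on $E_0$, so the matrix $S$ may be an arbitrary function of $E_0$.

**Lemma 3 (Powers of noise plus a dependent sparse matrix).** Let $Q$ be a fixed orthogonal projector with $Q_{ii}\le\nu/n$. Let $E_0$ be a random skew-symmetric matrix whose entries above the diagonal are independent. Suppose that the entries of $N=E_0-\mathbb EE_0$ have sub-Gaussian norm at most $C\sigma$, and that $\|\mathbb EE_0\|_{\rm row}\le2td$.

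If $C_2$ is large enough, the following holds with probability at least $1-2n^{-5}$. For every $\zeta\ge0$, every skew-symmetric $S$ with $\|S\|_{\rm row}\le\zeta$, and $\tau$ defined from $\zeta$ as in Algorithm 1, the matrix $E=E_0+S$ satisfies

$$\|E\|\le\tau/4\qquad\text{and}\qquad\sum_{k\ge0}\tau^{-k}\|E^kQ\|_{2,\infty}\le2\sqrt{\nu/n}.$$

*Proof.* Put $\lambda=\nu/n$. Let $F_i$ be $E_0$ with row and column $i$ set to zero. It is independent of the row $e_i^\top N$, and $\|F_i\|\le\|E_0\|$.

**The event.** We use two standard facts.

- An $n\times n$ matrix with independent centred entries of sub-Gaussian norm at most $\sigma$ has spectral norm at most $C\sigma(\sqrt n+u)$, except with probability $2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
- If $z$ has independent centred coordinates of sub-Gaussian norm at most $\sigma$, and $V$ is a fixed matrix of rank at most $\nu$, then $\|z^\top V\|\le C\sigma\|V\|\sqrt{\nu+u}$, except with probability $e^{-u}$. This follows from a union bound over a $1/2$-net of the unit sphere in the row space of $V$.

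Apply the first fact to the upper triangle of $N$. Apply the second conditionally on $F_i$, with $V=F_i^kQ$ and $u=6\log n+k+1$. With probability at least $1-2n^{-5}$, for all $i$ and all $k\ge0$,

$$\|N\|\le C\sigma\sqrt n,\qquad\|e_i^\top NF_i^kQ\|\le C\sigma\sqrt{\nu+\log n+k}\;\|F_i\|^k.\tag{3}$$

The rest of the proof is deterministic. For large $C_2$ we have $\|N\|+2td\le\tau/8$, and by definition $\zeta\le\tau/8$. So $\|E\|$, $\|E_0\|$ and $\|F_i\|$ are all at most $\kappa:=\tau/4$.

**A recursion.** Write $b_k=\|E^kQ\|_{2,\infty}$ and $\beta=\sum_k\tau^{-k}b_k$. Then $b_0\le\sqrt\lambda$, and $\beta$ is finite because $b_k\le\kappa^k$. Fix $i$, and write $F=F_i$. We have

$$e_i^\top E^{k+1}Q=e_i^\top(\mathbb EE_0+S)E^kQ+e_i^\top NF^kQ+e_i^\top N(E^k-F^k)Q.$$

The first term has norm at most $(2td+\zeta)b_k$, and the second is bounded by (3). For the third we use

$$E^k-F^k=\sum_{a=0}^{k-1}F^a(E-F)E^{k-1-a},\qquad E-F=S+e_ie_i^\top E_0+E_0e_ie_i^\top.$$

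The three parts of $E-F$ contribute as follows, for each $a$.

- The part $S$ contributes at most $\|N\|\zeta\kappa^{k-1}$.
- The part $e_ie_i^\top E_0$ contributes nothing. Indeed $e_i^\top NF^ae_i=0$ for every $a\ge0$, because $N_{ii}=0$ and $Fe_i=0$.
- The part $E_0e_ie_i^\top$ contributes $(e_i^\top NF^aE_0e_i)\,e_i^\top E^{k-1-a}Q$, whose norm is at most $\|N\|\kappa^{a+1}b_{k-1-a}$.

Taking the maximum over $i$ gives

$$b_{k+1}\le(2td+\zeta)b_k+C\sigma\sqrt{\nu+\log n+k}\,\kappa^k+\|N\|\zeta k\kappa^{k-1}+\|N\|\sum_{a=0}^{k-1}\kappa^{a+1}b_{k-1-a}.$$

Multiply by $\tau^{-k-1}$ and sum over $k\ge0$. Using $\sum_kk4^{1-k}=16/9$ and $\sum_a4^{-a-1}=1/3$, we obtain

$$\beta\le\sqrt\lambda+\frac{2td+\zeta+\|N\|/3}{\tau}\,\beta+\frac{C'\sigma\sqrt{\nu+\log n}}{\tau}+\frac{16\,\|N\|\zeta}{9\,\tau^2}.$$

The coefficient of $\beta$ on the right is at most $1/4$. The first entry in the definition of $\tau$ gives $\tau\ge C_2\sigma\sqrt{(\nu+\log n)/\lambda}$. The third entry gives $\tau^2\ge C_2^2\sigma\sqrt n\,\zeta/\sqrt\lambda$. So for large $C_2$, each of the last two terms is at most $\sqrt\lambda/4$. Hence $\frac34\beta\le\frac32\sqrt\lambda$, as required. ∎

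### A.4 Proof of Theorem 1

Let $Y^\circ$ be the output of Procedure 1 on the honest outcomes. In the oblivious case, we condition throughout on $\mathcal C$ and the reports on $\mathcal C$.

**Step 1: few pairs are unusual.** Call a pair *bad* if it lies in $\mathcal C$ or satisfies $|Y^\circ_{ij}-M_{ij}|>t$. Let $s=\lfloor d\rfloor+1$. By Lemma 1, the probability that a given response lies in at least $s$ bad pairs outside $\mathcal C$ is at most

$$(en\eta^{20}/s)^s\le e^{-18s\ell}.$$

We have $s\ell\ge\frac12\log n$. Indeed, if $d\le\sqrt n$ then $\ell\ge\frac12\log n$, and otherwise $s\ge\sqrt n$ and $\ell\ge1$. Thus, with probability at least $1-n^{-8}$, every response lies in at most $2d$ bad pairs.

**Step 2: the independent part of the error.** Define

$$E_0=\operatorname{clip}_t(Y-M)\ \text{ if }\chi=0,\qquad E_0=\operatorname{clip}_t(Y^\circ-M)\ \text{ if }\chi=1.$$

In both cases the entries above the diagonal are independent. When $\chi=0$, those on $\mathcal C$ are constants of modulus at most $t$. By Lemma 1, the centred entries have sub-Gaussian norm at most $C\sigma$, and

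$$\|\mathbb EE_0\|_{\rm row}\le n\sigma\eta+td\le2td.$$

So Lemma 3 applies. We work on the intersection of its event with the event of Step 1, which has probability at least $1-n^{-3}$.

**Step 3: the invariant.** We show that $\|X-M\|_\infty\le\delta$ throughout the algorithm. This holds initially because $\|M\|_\infty\le\log L$. Suppose that it holds at the start of a round.

The entry $A_{ij}$ is the projection of $Y_{ij}$ onto the interval with centre $X_{ij}$ and radius $\delta+t$. That interval contains $[M_{ij}-t,M_{ij}+t]$ and is contained in $[M_{ij}-t-2\delta,M_{ij}+t+2\delta]$. Hence

$$A-M=\operatorname{clip}_t(Y-M)+S',$$

where $\|S'\|_\infty\le2\delta$ and $S'$ vanishes outside the bad pairs. In particular, $\|S'\|_{\rm row}\le4d\delta$.

If $\chi=1$, the matrix $\operatorname{clip}_t(Y-M)$ differs from $E_0$ only on $\mathcal C$, and by at most $2t$ per entry. So in both cases

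$$A=M+E_0+S,\qquad\|S\|_{\rm row}\le4d(\delta+\chi t)=\zeta,$$

with $S$ skew-symmetric. Lemmas 2 and 3 give $\|[A]_\tau-M\|_\infty\le2\tau\cdot4\nu/n$, which is the new value of $\delta$.

**Step 4: the radius contracts.** The new radius $8\nu\tau/n$ is the largest of

$$8C_2\Big(\sigma\sqrt{\tfrac{\nu(\nu+\log n)}n}+\eta\nu t\Big),\qquad256\,\eta\nu(\delta+\chi t),\qquad16C_2\,\nu^{3/4}\sqrt{\sigma\eta(\delta+\chi t)}.$$

The second is at most $\delta/2+256\eta\nu t$, because $\eta\nu\le1/512$. By the inequality between arithmetic and geometric means, the third is at most

$$\delta/2+128C_2^2\,\nu^{3/2}\eta\sigma+16C_2\,\chi\,\nu^{3/4}\sqrt{\sigma\eta t}.$$

Substituting $t=C_1\sigma\sqrt\ell$ shows that the new radius is at most $\delta/2+C\sigma\sqrt\Phi$. After $T$ rounds it is therefore at most $2^{-T}\log L+2C\sigma\sqrt\Phi$. Finally,

$$2^{-T}\log L\le\sqrt{L/(nK)}=\sigma/\sqrt n\le\sigma\sqrt\Phi.$$

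This proves (2).

**Step 5: ranking.** If $K>C^2L\Phi/\Delta^2$, then $\|\widehat M-M\|_\infty<\Delta$, which gives part 1.

Let $\widehat T$ be the tournament formed in Procedure 2. It agrees with $P$ outside a fraction $\rho(\Delta)$ of the pairs. So $|\operatorname{dist}(\pi,P)-\operatorname{dist}(\pi,\widehat T)|\le\rho(\Delta)$ for every $\pi$. Coppersmith et al. (2006) prove that sorting a tournament by wins produces at most five times the minimum number of upsets. Therefore

$$\operatorname{dist}(\widehat\pi,P)\le5\min_\pi\operatorname{dist}(\pi,\widehat T)+\rho(\Delta)\le5\min_\pi\operatorname{dist}(\pi,P)+6\rho(\Delta).$$

This is part 2. Under the hypotheses of part 3, both terms on the right vanish. ∎

### A.5 Proof of Theorem 2

We work with win counts. In every model below, the sequence of outcomes of a pair can be taken uniform given its count. Let $f_x=\operatorname{Bin}(K,g(x))$. We use three elementary facts.

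- Since $g'\le1/4$, and by Pinsker's inequality,
$$\operatorname{KL}(f_x\|f_y)\le K(x-y)^2/8,\qquad\operatorname{TV}(f_x,f_y)\le\sqrt K\,|x-y|/4.\tag{4}$$
- The projector onto the affine functions on an interval of $m\ge2$ integers has diagonal entries at most $\frac1m+\frac{3(m-1)}{m(m+1)}\le\frac4m$. Passing to a subspace can only decrease the diagonal of a projector.
- Suppose that pairs are altered independently, and that the expected number altered at each response is at most $d/2$. If $d\ge6\log(10n)$, then by Chernoff's bound the budget $d$ is exceeded with probability at most $ne^{-d/6}\le1/10$.

Our adversaries do nothing whenever their plan would exceed the budget.

**Part 1.** Start from $M_{ij}=(j-i)\Delta$. For each $k\le n/2$, form a hypothesis by exchanging responses $2k-1$ and $2k$. These matrices lie in $\mathcal T(4,\Delta)$ and have distinct rankings. By (4), each data distribution has divergence at most $Kn\Delta^2/4\le\frac14\log n$ from that of the starting matrix. Fano's inequality gives an error probability of at least

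$$1-\frac{\frac14\log n+\log2}{\log\lfloor n/2\rfloor},$$

which is at least $1/3$ for large $n$.

**Part 2.** Let $m=\lceil4n/\nu\rceil\le5n/\nu$. Put $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$, and let $I_3$ contain the remaining responses. If $\nu\ge15$, then $|I_3|\ge m$.

Define skew-symmetric matrices $M^\pm$ by $M^\pm_{ij}=\pm\Delta$ on $I_1\times I_2$, and $M^\pm_{ij}=(j-i)\Delta$ on all other pairs. Every column is affine on each of the three intervals. So the rank is at most six and $Q_{ii}\le4/m\le\nu/n$. Both matrices are transitive, and they place $I_1$ and $I_2$ in opposite orders.

We use the mixture construction of Chen et al. (2018). Let $\gamma=\operatorname{TV}(f_\Delta,f_{-\Delta})\le\sqrt K\Delta/2$. Under $M^\pm$, the adversary selects each pair of $I_1\times I_2$ independently with probability $\gamma/(1+\gamma)$. On a selected pair it reports a fresh draw from $(f_{\mp\Delta}-f_{\pm\Delta})_+/\gamma$. This adversary is oblivious.

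Under both matrices, each of these pairs then has the law $\max(f_\Delta,f_{-\Delta})/(1+\gamma)$. The bound on $K$ gives $\gamma m\le d/2$. After enforcing the budget, the two data distributions are thus within total variation distance $1/5$. Every algorithm fails on one of them with probability at least $2/5$.

**Part 3.** *The instances.* Divide $\{3,\dots,n\}$ into intervals $I,J,R$, each of size at least $n/4$. Let $w_i=2\Delta\max(i,2)$. For $s\in\{+1,-1\}$ and $\xi\in[-1,1]^J$, define

$$u=se_1+\mathbf 1_I,\qquad v=e_2+\sum_{j\in J}\xi_je_j,\qquad M^{s,\xi}=\mathbf 1w^\top-w\mathbf 1^\top+\Delta(uv^\top-vu^\top).$$

The vectors $u$ and $v$ have disjoint supports, so the last term has entries of modulus at most $\Delta$. The scores $w_i$ are separated by at least $2\Delta$, except that $w_1=w_2$. Also $M^{s,\xi}_{12}=s\Delta$. Thus the matrix has rank at most four, and its off-diagonal entries have modulus in $[\Delta,1]$. It is transitive, with ranking $1,2,3,\dots$ if $s=+1$ and $2,1,3,\dots$ if $s=-1$.

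Draw the $\xi_j$ independently and uniformly from $[-1,1]$. With probability at least $1-e^{-cn}$ we have $\sum_j\xi_j^2\ge|J|/4$. We check that the matrix is incoherent on this event.

Every vector in its column space has the form
$$x=\alpha_1\mathbf 1+\alpha_2\frac{w}{2n\Delta}+\alpha_3u+\alpha_4v,$$
and $\|x\|_\infty\le\sum_k|\alpha_k|$. Restricting $x$ to $R$, where $u$ and $v$ vanish, gives $|\alpha_1|+|\alpha_2|\le C\|x\|/\sqrt n$. Restricting to $I$ and then to $J$ gives the same bound for $|\alpha_3|$ and $|\alpha_4|$. Hence $\|x\|_\infty\le C\|x\|/\sqrt n$. This means that $Q_{ii}\le\nu_0/n$ for an absolute constant $\nu_0$, which we take to be at least $15$.

*The simulation.* When $s=+1$, the adversary does nothing. When $s=-1$, it simulates the case $s=+1$ as follows.

For $j\in J$, the honest count $x_j=W_{1j}$ has law $f_{c_j+s\Delta\xi_j}$, where $c_j=w_j-w_1$. The prior of $\xi_j$ is symmetric, so the marginal law of $x_j$ does not depend on $s$. Let $F_{s,j}$ be the posterior distribution function of $\xi_j$ given $x_j$ and $s$. The adversary knows $\xi$ and sees $x_j$, and it computes

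$$\xi'_j=F_{+,j}^{-1}\big(F_{-,j}(\xi_j)\big).$$

The pairs $(\xi'_j,x_j)$ are independent over $j$. Each has exactly the law that $(\xi_j,x_j)$ has when $s=+1$.

For each $(i,j)\in I\times J$, the adversary now uses an independent maximal coupling to convert the honest count, whose law is $f_{w_j-w_i+\Delta\xi_j}$, into a count with law $f_{w_j-w_i+\Delta\xi'_j}$. It also redraws $W_{12}$ from $f_\Delta$. The laws of the pairs not mentioned so far depend on neither $s$ nor $\xi$. Consequently, before the budget is enforced and after averaging over $\xi$, the altered data have exactly the law of the honest data with $s=+1$.

*The budget.* By Hoeffding's inequality, except with probability $2/n$, every $x_j$ is within $\sqrt{K\log n}$ of its mean given $\xi$. Assume this event. The hypothesis on $K$ implies $\Delta\sqrt K\le1$. So for all $\theta\in[c_j-\Delta,c_j+\Delta]$,

$$\Big|\frac{\partial}{\partial\theta}\log f_\theta(x_j)\Big|=|x_j-Kg(\theta)|\le\sqrt{K\log n}+K\Delta/2\le2\sqrt{K\log n}.$$

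Put $\gamma=4\Delta\sqrt{K\log n}$. Both posterior densities of $\xi_j$ then lie between $e^{-\gamma}/2$ and $e^\gamma/2$.

If $\gamma\le1$, each $F_{s,j}$ is uniformly within $e^\gamma-1\le2\gamma$ of the uniform distribution function. Hence

$$\frac{|\xi'_j-\xi_j|}{2e}\le|F_{+,j}(\xi'_j)-F_{+,j}(\xi_j)|=|F_{-,j}(\xi_j)-F_{+,j}(\xi_j)|\le4\gamma,$$

and so $|\xi'_j-\xi_j|\le22\gamma$. If $\gamma>1$, the same bound holds trivially.

By (4), conditionally on $\xi$ and the counts $x_j$, the pairs of $I\times J$ are altered independently, each with probability at most

$$\frac{\sqrt K\,\Delta\cdot22\gamma}{4}=22K\Delta^2\sqrt{\log n}\le\frac\eta2.$$

Responses $1$ and $2$ each lie in at most one altered pair. So the budget is exceeded with probability at most $1/10+2/n$.

*Conclusion.* The data distributions for $s=+1$ and $s=-1$ are within total variation distance $1/10+2/n$, and the true rankings differ. Averaged over $s$ and $\xi$, every algorithm fails with probability at least $9/20-1/n$. The instances outside $\mathcal T(\nu,\Delta)$ have prior mass at most $e^{-cn}$. For large $n$, some instance in the class therefore has failure probability at least $1/3$. ∎

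### A.6 Proof of Corollary 2

The upper bounds follow from Theorem 1 with $L=4$, using $\eta^2\ell\le\eta\sqrt\ell$ in the adaptive case. The side condition $K\ge C_0L\log(nL)$ is absorbed because $\log n/(n\Delta^2)\ge16n\log n$.

For $d\ge6\log(10n)$, the lower bounds follow from Theorem 2, since every oblivious adversary is also adaptive. For smaller $d$, both $\eta^2$ and $\eta/\sqrt{\log n}$ are $O(\log n/n)$, so part 1 of Theorem 2 suffices. ∎
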